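# How Fast the Duality Gap Closes in Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that a feasible separable convex program has no duality gap if the domain of the objective lies in the domains of the constraint functions. We remove the domain assumption and determine how fast the gap closes. For every separable program with closed proper convex terms and finite optimal value, we find, up to constant factors, the decrease in optimal value caused by any small relaxation of the constraints. No constraint qualification, boundedness or attainment is assumed. If the terms are analytic on open domains, then either the dual optimum is attained or the smallest $\epsilon$-optimal multiplier has norm of exact order $\epsilon^{1-\nu}$. Here $\nu$ is a product of at most $\min\{m,n\}$ even integers, for a program with $m$ constraints and $n$ variables. We also identify the dual optimal value of infeasible programs whose functions have a common point in their domains.

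**Key words.** separable convex program, duality gap, primal function, rate of convergence, facial reduction.

## 1 Introduction

Consider the convex program

$$\upsilon_{\rm P}=\inf\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

in $x\in\Re^n$, whose data have the form

$$f_i(x)=\sum_{j=1}^N f_{ij}(a_j^Tx),\qquad i=0,1,\dots,m. \tag{1}$$

Here $a_j\ne0$, and each $f_{ij}:\Re\to(-\infty,\infty]$ is proper, convex and lsc (lower semicontinuous). Taking the $a_j$ to be the coordinate vectors gives the separable programs. Convex quadratically constrained programs and geometric programs in exponential variables also have this form. We assume throughout that $X=\bigcap_{i=0}^m\operatorname{dom}f_i$ is nonempty. The dual problem is

$$\upsilon_{\rm D}=\sup_{\mu\ge0}\ q(\mu),\qquad q(\mu)=\inf_{x\in X}\Big\{f_0(x)+\sum_{i=1}^m\mu_if_i(x)\Big\}. \tag{D}$$

For general convex data, a feasible program may have $\upsilon_{\rm P}>\upsilon_{\rm D}$. The earlier results closest to ours are the following.

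**R1.** A feasible program has no gap if the objective is separable and the constraints are affine (Rockafellar [16, Sec. 11D]).

**R2.** A feasible program has no gap if all the functions are separable and $\operatorname{dom}f_0\subseteq\operatorname{dom}f_i$ for all $i$ (Tseng [19, Thm. 1]). Whether this inclusion is needed is asked in [19, Note 2].

**R3.** Further criteria for a zero gap are given in [3, 4, 9]. For separable constraints, Jeyakumar and Li [12] characterize dual attainment by a constraint qualification, and Suzuki and Kuroiwa [18] study duality theorems that need none.

**R4.** Error bounds without Slater's condition are known for linear systems [11], convex quadratic systems [20] and linear matrix inequalities [17]. Local bounds are known for convex polynomial [5], conic [14] and more general convex systems [10]. Their tightness has been established for particular classes, such as certain quadratic systems [2] and the exponential cone [14].

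The results R1–R3 do not say how large a multiplier must be to come within $\epsilon$ of $\upsilon_{\rm P}$ when (D) has no solution. An equivalent question is how much the optimal value drops when the constraints are slightly relaxed. The bounds in R4 estimate the distance to the feasible set. They can bound this drop from above, but they do not determine it for a given objective.

Our main result, Thm. 2, determines the drop up to constant factors for every program of the form (1) with finite value. The estimate is uniform over all small relaxations, even when different constraints are relaxed on different scales. The rate is a composition of functions read off from the terms $f_{ij}$, and a finite procedure selects the composition. We know of no earlier matching upper and lower estimates for all separable programs.

On the way we prove Thm. 1, which removes the domain assumption from R2 and identifies $\upsilon_{\rm D}$ without assuming feasibility. In Sec. 5 we obtain asymptotic formulas for terms that behave like powers.

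In what follows, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $t^+=\max\{0,t\}$, "ri" denotes relative interior, and $g^\infty$ is the recession function of $g$. We write $a\asymp b$ if each of $a,b$ is at most a constant times the other, and $a\sim b$ if $a/b\to1$. We use Hoffman's bound [11] in the following form: for a polyhedral cone $K$ and a linear function $\alpha$, there is a constant $C$ such that

$$\operatorname{dist}(z,K\cap\{\alpha\le0\})\le C\big(\operatorname{dist}(z,K)+\alpha(z)^+\big)\quad\forall z. \tag{2}$$

## 2 Main Results

The primal function of (P) is

$$p(u)=\inf\{f_0(x)\mid f_i(x)\le u_i,\ i=1,\dots,m\}.$$

We first replace (P) by a program whose optimum is attained, by passing to the limit along recession directions. This idea goes back to the treatment of degenerate geometric programs [8] and to Abrams [1]. The distinction between terms with and without an asymptote is taken from [19, Sec. 3].

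A *system* consists of a set $I\subseteq\{0,\dots,m\}$, closed intervals $B_1,\dots,B_N$, and proper convex lsc functions $g_{ij}$ on $\Re$ for $i\in I$. With it we associate

$$g_i(x)=\sum_jg_{ij}(a_j^Tx),\qquad B=\{x\mid a_j^Tx\in B_j\ \forall j\},$$

$$U=\{v\in\Re^{m+1}\mid \text{some }x\in B\text{ has }g_i(x)\le v_i\ \forall i\in I\}.$$

We require $U\neq\emptyset$. Let $R$ be the convex cone of recession directions $d$ of $B$ with $g_i^\infty(d)\le0$ for all $i\in I$. The initial system has $I=\{0,\dots,m\}$, $B_j=\Re$ and $g_{ij}=f_{ij}$.

If $R$ is not a subspace, choose $d\in R$ with $-d\notin R$, and let $J=\{j\mid a_j^Td\ne0\}$. Fix $i\in I$ and $j\in J$. Since $g_i^\infty(d)$ is the sum of the recession functions of its terms and is at most $0$, we have $g_{ij}^\infty(a_j^Td)=c_{ij}a_j^Td$ for some real $c_{ij}$. By [15, Thm. 8.6], the function

$$e_{ij}(\xi)=g_{ij}(\xi)-c_{ij}\xi$$

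is nonincreasing, and eventually finite, as $\xi$ moves in the direction $a_j^Td$. Let $\bar e_{ij}\in[-\infty,\infty)$ be its limit in that direction. Define the *reduced system* by

$$I'=\{i\in I\mid g_i^\infty(d)=0,\ \ \bar e_{ij}>-\infty\ \forall j\in J\}$$

and, with $i$ ranging over $I'$,

$$\begin{array}{lll}
g'_{ij}(\xi)=c_{ij}\xi+\bar e_{ij}, & B_j'=\Re & \text{if }j\in J,\\[2pt]
g'_{ij}=g_{ij}, & B_j'=B_j\cap\bigcap_{k\in I\setminus I'}\operatorname{cl}(\operatorname{dom}g_{kj}) & \text{if }j\notin J.
\end{array}$$

Thus some functions are dropped, and some terms are replaced by their asymptotes.

**Lemma 1** *The set $U'$ of the reduced system satisfies*

$$U\subseteq U',\qquad (1-\lambda)v+\lambda v'\in U\quad\forall v\in U,\ v'\in U',\ \lambda\in[0,1). \tag{3}$$

*After at most $m+N+1$ reductions, $R$ is a subspace.*

Lemma 1 is proved in Sec. 3. Outside that section, $I,B,g_{ij},R$ will now refer to the final system. We write $\bar U$ for its set and $U_0$ for the set of the initial system. The *limit program* is

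$$\bar p(u)=\inf\{g_0(x)\mid x\in B,\ g_i(x)\le u_i\ \forall i\in I\setminus\{0\}\},$$

where $g_0\equiv-\infty$ if $0\notin I$.

**Theorem 1** *Assume (1) and $X\ne\emptyset$.*

*(a) $\bar p$ is the lsc hull of $p$, and $p(u)=\bar p(u)$ whenever $p(u)<\infty$. The infimum defining $\bar p(u)$ is attained whenever it is finite.*

*(b) $\upsilon_{\rm D}=\bar p(0)$ if $0\in I$, and $\upsilon_{\rm D}=-\infty$ otherwise.*

*In particular, if (P) is feasible, that is, $\upsilon_{\rm P}<\infty$, then $p$ is lsc at $0$ and $\upsilon_{\rm P}=\upsilon_{\rm D}$.*

**Proof.** Since $R$ is a subspace, $B$ and the $g_i$ are invariant under translation by $R$. For each $v$, the set

$$\{x\in B\cap R^\perp\mid g_i(x)\le v_i\ \forall i\in I\} \tag{4}$$

is closed and convex, and it is either empty or has recession cone $\{0\}$. Hence it is compact [15, Thms. 8.4 and 8.7]. It follows that $\bar U$ is closed and is the epigraph of $\bar p$, that finite values of $\bar p$ are attained, and that $\bar p$ is proper if $0\in I$.

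Relation (3) is transitive, as one sees by applying it twice with $\sqrt\lambda$ in place of $\lambda$. So it holds for the pair $U_0,\bar U$. Letting $\lambda\uparrow1$ gives $\bar U=\operatorname{cl}U_0$. Since $p(u)=\inf\{v_0\mid(v_0,u)\in U_0\}$, the function $\bar p$ is the lsc hull of $p$. If $p(u)<\infty$, apply (3) to some $(v_0,u)\in U_0$ and an arbitrary $(v_0',u)\in\bar U$. This gives $p(u)\le v_0'$, and (a) follows.

For $\mu\ge0$, $q(\mu)$ is the infimum of $v_0+\mu^Tu$ over $(v_0,u)\in U_0$, and hence over $\bar U$. If $0\notin I$, this is $-\infty$. Otherwise $q(\mu)=-\bar p^*(-\mu)$, where $\bar p^*$ is the conjugate of $\bar p$. Because $\bar p$ is nonincreasing, $\bar p^*(-\mu)=\infty$ unless $\mu\ge0$. Thus $\upsilon_{\rm D}=\bar p^{**}(0)=\bar p(0)$, proving (b).

The last assertion follows from (a) and (b), since feasibility and $0\notin I$ imply $\bar p(0)=-\infty$. ∎

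Now assume that $\upsilon_{\rm P}$ is finite, so that $0\in I$. We study

$$\Delta(u)=\upsilon_{\rm P}-p(u)=\bar p(0)-\bar p(u),\qquad u\ge0.$$

This function is finite, concave and nondecreasing, and $\Delta(0)=0$. Let $S$ be the optimal solution set of the limit program at $u=0$. Fix $x^*\in\operatorname{ri}S$, and put

$$A=\{i\in I\setminus\{0\}\mid g_i(x^*)=0\},\qquad h_{ij}(\xi)=g_{ij}(a_j^Tx^*+\xi)-g_{ij}(a_j^Tx^*).$$

We work with variables $z=(y,w)$, where $y\in\Re^n$ is a displacement from $x^*$ and $w_{ij}$, for $i\in I$, is an upper bound on $h_{ij}(a_j^Ty)$. Let $T_{ij}$ be the closed cone generated by the epigraph of $h_{ij}$. It is a closed convex cone in the plane, so it is polyhedral. Hence so is

$$K_0=\{z\mid y\in\operatorname{cone}(B-x^*),\ \ (a_j^Ty,w_{ij})\in T_{ij}\ \forall i\in I,\ \forall j\}.$$

For $i\in A\cup\{0\}$, let $\alpha_i(z)=\sum_jw_{ij}$.

Next we record where an epigraph curves away from its cone. For $\sigma=\pm1$, let $\eta=\lim_{t\downarrow0}h_{ij}(\sigma t)/t\in[-\infty,\infty]$. We call $\ell=(i,j,\sigma)$ a *bend* in either of two cases.

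- *Tangent bend:* $\eta$ is finite and $h_{ij}(\sigma t)>\eta t$ for all $t>0$. We put
$$\alpha_\ell(z)=\sigma a_j^Ty,\qquad\beta_\ell(z)=w_{ij}-\eta\sigma a_j^Ty,$$
and let $\varphi_\ell$ be the inverse, near $0$, of $t\mapsto h_{ij}(\sigma t)-\eta t$.

- *Vertical bend:* $\eta=-\infty$. We put
$$\alpha_\ell(z)=-w_{ij},\qquad\beta_\ell(z)=\sigma a_j^Ty,\qquad\varphi_\ell(s)=-h_{ij}(\sigma s)\ \text{ near }0.$$

For example, $h_{ij}(\xi)=\xi^4$ has two tangent bends with $\varphi_\ell(s)=s^{1/4}$, while $h_{ij}(\xi)=\xi\ln\xi$ has one vertical bend with $\varphi_\ell(s)=s\ln(1/s)$.

At a tangent bend, $\eta\sigma$ is a subgradient of $h_{ij}$ at $0$. At a vertical bend, convexity forces $h_{ij}(\xi)=\infty$ for $\sigma\xi<0$. In both cases $\beta_\ell\ge0$ on $K_0$. Also, $\varphi_\ell$ is continuous, concave and strictly increasing on some interval $[0,\bar s]$, and we extend it by a constant beyond $\bar s$. Then

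$$\varphi_\ell(0)=0,\qquad\lim_{s\downarrow0}\frac{\varphi_\ell(s)}s=\infty,\qquad\varphi_\ell(\lambda s)\ge\lambda\varphi_\ell(s)\quad\forall s\ge0,\ \lambda\in[0,1]. \tag{5}$$

Let $\Lambda$ be the set of bends. The following procedure imposes inequalities $\alpha_\ell\le0$, $\ell\in A\cup\Lambda$, one at a time. Its selection rule is that of Dijkstra's algorithm, as generalized by Knuth [13].

**Procedure.** Given $u\ge0$, schedule each $i\in A$ at time $u_i$, and set $s_0=0$. At stage $k=0,1,\dots$:

1. If $\alpha_0\ge0$ on $K_k$, stop and set $\Phi(u)=s_k$.
2. Schedule at time $\varphi_\ell(s_k)$ each bend $\ell$ that is not yet scheduled and has $\beta_\ell\equiv0$ on $K_k$.
3. Among the scheduled indices not yet used, take one with the earliest time, breaking ties by a fixed order. Call it $\ell_{k+1}$, call its time $s_{k+1}$, and set $K_{k+1}=K_k\cap\{\alpha_{\ell_{k+1}}\le0\}$.

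The tests in steps 1 and 2 are linear programs.

**Theorem 2** *Assume (1), and assume that $\upsilon_{\rm P}$ is finite. Then the procedure is well defined and stops at a stage $r\le|A|+|\Lambda|$. Moreover:*

*(a) There are constants $c_1,c_2>0$ such that, for all sufficiently small $u\ge0$,*

$$c_1\Phi(u)\ \le\ \upsilon_{\rm P}-p(u)\ \le\ c_2\Phi(u).$$

*(b) For each $u\geq 0$, either $\Phi(u)=0$ or*

$$\Phi(u)=\varphi_{b_L}\circ\cdots\circ\varphi_{b_1}(u_i) \tag{6}$$

*for some $i\in A$, $L\ge0$ and distinct bends $b_1,\dots,b_L$, which may depend on $u$. At most $\min\{m,n\}$ of these bends are tangent, and at most $n$ are vertical.*

The upper estimate composes residual functions along a chain of cones, as in error bounds based on facial reduction [6, 14, 17, 20]. The new point is that the earliest-time rule also makes this composition a lower estimate.

**Proof.** For $\rho>0$, consider the local program

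$$\begin{aligned}\Delta_\rho(u)=\sup\ -\alpha_0(z)\quad\text{s.t.}\quad& z\in K_0,\quad\|z\|\le\rho,\\ &\alpha_i(z)\le u_i\quad\forall i\in A,\\ &\alpha_\ell(z)\le\varphi_\ell(\beta_\ell(z))\quad\forall\ell\in\Lambda.\end{aligned} \tag{7}$$

**Lemma 2** *For each sufficiently small $\rho>0$, we have $\Delta_\rho(u)=\Delta(u)$ for all sufficiently small $u\ge0$.*

We prove Lemma 2 in Sec. 4. Fix such a $\rho$. Since $\beta_\ell\geq 0$ on $K_0$, each $\beta_\ell$ either vanishes on $K_k$ or is positive on $\operatorname{ri}K_k$.

*The procedure is well defined.* Suppose that step 3 is reached at stage $k$ and no index is available. Then $\alpha_i\le0$ on $K_k$ for all $i\in A$. Also, each bend has $\alpha_\ell\le0$ on $K_k$ or $\beta_\ell>0$ on $\operatorname{ri}K_k$. Since step 1 did not stop, some $z\in\operatorname{ri}K_k$ has $\alpha_0(z)<0$. By (5), $tz$ is feasible in (7) with $u=0$ for small $t>0$. This contradicts $\Delta_\rho(0)=0$. Each index is used at most once, so the procedure stops at a stage $r\le\bar r:=|A|+|\Lambda|$.

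Only finitely many cones can occur as $u$ varies. Every scheduled time is $0$ or the value at some $u_i$ of a composition of at most $\bar r$ of the $\varphi_\ell$. So all these times tend to $0$ uniformly as $u\to0$. Since $\varphi_\ell(s)\ge s$ for small $s$, we have

$$0=s_0\le s_1\le\dots\le s_r=\Phi(u) \tag{8}$$

for small $u$. All constants below are independent of $u$.

*Upper estimate.* Let $z$ be feasible in (7). We show by induction that $\operatorname{dist}(z,K_k)=O(s_k)$, uniformly in $z$. This is clear for $k=0$. Assume it up to stage $k<r$, and put $\ell=\ell_{k+1}$.

If $\ell\in A$, then $\alpha_\ell(z)\le u_\ell=s_{k+1}$. Otherwise $\ell$ is a bend scheduled at some stage $t\le k$. Since $\beta_\ell\equiv0$ on $K_t$, we have $\beta_\ell(z)\le Cs_t$ for a constant $C\ge1$. By (5),

$$\alpha_\ell(z)\le\varphi_\ell(Cs_t)\le C\varphi_\ell(s_t)=Cs_{k+1}.$$

In both cases, (2) and (8) give $\operatorname{dist}(z,K_{k+1})=O(s_{k+1})$. Finally $\alpha_0\ge0$ on $K_r$, so $-\alpha_0(z)\le c_2s_r$.

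*Lower estimate.* We may assume $r\ge1$. For each of the finitely many possible cones on which $\alpha_0$ takes a negative value, fix a unit vector in its relative interior at which $\alpha_0<0$. Choose $\delta\in(0,1]$ so that, at each of these vectors, $\alpha_0\le-\delta$ and each $\beta_\ell$ is either $0$ or at least $\delta$. Let $C\ge1$ bound the norms of all the $\alpha_\ell$, $\ell\in A\cup\Lambda$, and put $\theta=\delta/(4C)$.

Let $z_k$ be the vector fixed for $K_{k-1}$, and define

$$z=\sum_{k=1}^r\theta^ks_kz_k.$$

Then $z\in K_0$, $\|z\|\le s_r\le\rho$ for small $u$, and $-\alpha_0(z)\ge\delta\theta^{\bar r}s_r$. So it suffices to verify the remaining constraints of (7). The selection rule gives:

$$\text{if $\ell$ is scheduled before $\ell_k$ is chosen and $\alpha_\ell(z_k)>0$, then $s_k$ is at most the time of $\ell$.} \tag{9}$$

Indeed, since $z_k\in K_{k-1}$, the index $\ell$ is not among $\ell_1,\dots,\ell_{k-1}$. It was therefore available when $\ell_k$ was chosen.

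For $i\in A$, (9) yields $\alpha_i(z)\le Cu_i\sum_{k\ge1}\theta^k\le u_i$.

For a bend $\ell$, let $t$ be the stage at which it is scheduled, with $t=r$ if it is never scheduled. If $t\ge1$, then $\beta_\ell$ does not vanish identically on $K_{t-1}$, so $\beta_\ell(z_t)\ge\delta$. Hence $\beta_\ell(z)\ge\delta\theta^ts_t$, which is also true if $t=0$. By (5),

$$\varphi_\ell(\beta_\ell(z))\ge\delta\theta^t\varphi_\ell(s_t). \tag{10}$$

Using (8) for the terms with $k\le t$ and (9) for those with $k>t$, we obtain

$$\alpha_\ell(z)\ \le\ Cs_t+2C\theta^{t+1}\varphi_\ell(s_t)\ =\ Cs_t+\tfrac12\delta\theta^t\varphi_\ell(s_t).$$

By the limit in (5), $Cs_t\le\frac12\delta\theta^{\bar r}\varphi_\ell(s_t)$ for all small $u$. Together with (10), this gives $\alpha_\ell(z)\le\varphi_\ell(\beta_\ell(z))$. Thus (a) holds with $c_1=\delta\theta^{\bar r}$.

*The form of $\Phi$.* Suppose $\Phi(u)>0$. Trace $\ell_r$ back to the stage at which it was scheduled, and repeat until an index in $A$ is reached. A bend scheduled at stage $0$ cannot occur, since it would give $\Phi(u)=0$. We obtain stages $1\le k_0<\dots<k_L=r$ such that $\ell_{k_0}=i\in A$ and, for $t\ge1$, $b_t=\ell_{k_t}$ is a bend scheduled at stage $k_{t-1}$. This gives (6).

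At stage $k_t$ either the procedure stops or $\beta_{b_{t+1}}$ vanishes for the first time. Hence $K_{k_t}\ne K_{k_t-1}$, so

$$\alpha_{b_t}\text{ is positive somewhere on }K_{k_{t-1}},\qquad t=1,\dots,L. \tag{11}$$

For $1\le t<L$, the cone $K_{k_t}$ has smaller dimension than $K_{k_t-1}$. This forces $\alpha_{b_t}\equiv0$ on $K_{k_t}$, because an inequality that holds strictly at some point of a convex set does not lower its dimension. With (11), this shows that $\alpha_{b_1},\dots,\alpha_{b_L}$ are linearly independent. Likewise, $\beta_{b_1},\dots,\beta_{b_t}$ vanish on $K_{k_{t-1}}$ while $\beta_{b_{t+1}}$ does not, so the $\beta_{b_t}$ are linearly independent. For a tangent bend $\alpha_\ell$ depends only on $y$, and for a vertical bend $\beta_\ell$ does. So there are at most $n$ bends of each kind.

It remains to show that the tangent bends belong to distinct constraints. Let $b=(i,j,\sigma)$ be a tangent bend in (6), and let $K$ be the cone at the stage when it is scheduled. Then $i\in A$, since otherwise $w_{ij}$ could be increased within $K$, contrary to $\beta_b\equiv0$ on $K$.

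Suppose a later bend $b'=(i,j',\sigma')$ in (6) is also tangent. By (11), $\alpha_{b'}$ is positive somewhere on $K$. So is $\beta_{b'}$, since $b'$ is scheduled later. As $\beta_{b'}\ge0$ on $K$, both are positive at some $z\in K$. Then $(a_{j'}^Ty,w_{ij'})$ is interior to $T_{ij'}$.

If $j'=j$, this gives $\beta_b(z)>0$, a contradiction. If $j'\ne j$, decrease $w_{ij'}$ slightly and increase $w_{ij}$ by the same amount. The point stays in $K_0$. No $\alpha_\ell$ changes, because a term with a tangent bend has no vertical bend. So the point stays in $K$ and has $\beta_b>0$, again a contradiction. ∎

**Note 1:** The infimum in (D) is taken over $X$, which agrees with the dual in [19] under the assumption of R2. Without that assumption, this convention is necessary. The example in [19, Note 2] is

$$\inf\ x_1\quad\text{s.t.}\quad-\ln x_1+x_2\le0,$$

with $\upsilon_{\rm P}=0$. If a zero multiplier also erased the restriction $x_1>0$, the dual function would be identically $-\infty$. Our reduction with $d=(0,-1)$ drops the constraint and leaves $x_1\ge0$, so $\upsilon_{\rm D}=0$.

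**Note 2:** By Thm. 1, a gap occurs exactly when (P) is infeasible and either $0\notin I$ or the limit program is feasible at $u=0$. The first possibility occurs in [19, Note 3]. The second occurs for $f_0=0$ and $f_1(x)=e^{-x}$.

**Note 3:** To illustrate Thm. 2, consider

$$\inf\ x_2\ln x_2+e^{-x_3}\quad\text{s.t.}\quad x_1^2\le0,\quad x_2^4-x_1\le0,\quad x_2^6\le0,$$

with $0\ln0=0$. The infimum is not attained, and the limit program replaces $e^{-x_3}$ by $0$. The inequality $y_2\le0$ can be reached through the first two constraints or through the third, and the procedure takes the earlier route. The vertical bend of the objective comes last. For small $u>0$,

$$\Delta(u)\asymp\tau\ln(1/\tau),\qquad\tau=\min\big\{\max\{u_1^{1/8},u_2^{1/4}\},\ u_3^{1/6}\big\}.$$

Thus the composition in (6) does depend on $u$, and the rate need not be a power.

## 3 Proof of Lemma 1

Here $I,B,g_{ij},R$ refer to the system before a reduction. For all $x$, all $t$ and all $i\in I$,

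$$g_i(x+td)=\sum_{j\notin J}g_{ij}(a_j^Tx)+\sum_{j\in J}\Big(c_{ij}a_j^Tx+e_{ij}(a_j^Tx+ta_j^Td)\Big)+t\,g_i^\infty(d). \tag{12}$$

For $i\in I'$, this decreases to $g_i'(x)$ as $t\to\infty$, so $g_i'\le g_i$. Also, a point of $B$ at which all the $g_i$ are finite lies in $B'$. Hence $U\subseteq U'$.

Let $x\in B$ and $x'\in B'$ witness $v\in U$ and $v'\in U'$, and let $\lambda\in[0,1)$. Put

$$\hat x=(1-\lambda)x+\lambda x',\qquad\hat v=(1-\lambda)v+\lambda v'.$$

We show that $\hat x+td$ witnesses $\hat v\in U$ for large $t$.

For $j\notin J$, we have $a_j^T\hat x\in B_j$ by convexity. For $j\in J$, the interval $B_j$ is unbounded in the direction $a_j^Td$. Thus $\hat x+td\in B$ for large $t$. For each $i\in I$ there are three cases.

*Case (i): $i\notin I'$.* For $j\notin J$, the number $a_j^Tx$ lies in the interval $\operatorname{dom}g_{ij}$ and $a_j^Tx'$ lies in its closure. Since $\lambda<1$, we have $a_j^T\hat x\in\operatorname{dom}g_{ij}$. By (12) and the definition of $I'$, $g_i(\hat x+td)\to-\infty$.

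*Case (ii): $i\in I'$ and $g_i'(x)<g_i(x)$.* Then

$$g_i(\hat x+td)\to g_i'(\hat x)\le(1-\lambda)g_i'(x)+\lambda g_i'(x')<\hat v_i.$$

*Case (iii): $i\in I'$ and $g_i'(x)=g_i(x)$.* Then the nonnegative numbers $e_{ij}(a_j^Tx)-\bar e_{ij}$, $j\in J$, sum to zero. So each of these $e_{ij}$ reaches its limit and is constant from there on. By (12), $g_i(\hat x+td)=g_i'(\hat x)\le\hat v_i$ for large $t$.

This proves (3).

For termination, call $j$ *linear* if $B_j=\Re$ and $g_{ij}$ is affine on $\Re$ for all $i\in I$. A linear index stays linear, and every $j\in J$ becomes linear. If $I'=I$ and every $j\in J$ was already linear, then $-d$ is a recession direction of $B$ and $g_i^\infty(-d)=-g_i^\infty(d)=0$ for all $i\in I$. This contradicts $-d\notin R$. So each reduction decreases the sum of $|I|$ and the number of indices that are not linear. This sum is initially at most $m+N+1$. ∎

## 4 Proof of Lemma 2

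We first claim that, for each term and all $(\xi,w_{ij})$ near the origin, with $\xi=a_j^Ty$,

$$w_{ij}\ge h_{ij}(\xi)\iff(\xi,w_{ij})\in T_{ij}\ \text{ and }\ \alpha_\ell\le\varphi_\ell(\beta_\ell)\text{ for each bend $\ell$ of this term}. \tag{13}$$

If the term has a vertical bend $(i,j,\sigma)$, then it has no other bend and $T_{ij}$ is the half-plane $\sigma\xi\ge0$. In this case (13) is the definition of $\varphi_\ell$.

Otherwise $h_{ij}$ has a subgradient at $0$, so for $\xi=0$ both sides of (13) say $w_{ij}\ge0$. Now let $\xi=\sigma t$ with $t>0$, and let $\eta$ be the directional derivative on that side. A bend on the opposite side imposes no restriction on $T_{ij}$ here, since its $\alpha_\ell$ is negative. If $\eta=\infty$, both sides of (13) fail. If $\eta$ is finite, membership in $T_{ij}$ means $w_{ij}\ge\eta t$. When $(i,j,\sigma)$ is not a bend, $h_{ij}(\sigma t)=\eta t$ for small $t$, and (13) follows. When it is a bend, $t\le\varphi_\ell(w_{ij}-\eta t)$ is equivalent to $h_{ij}(\sigma t)\le w_{ij}$. This proves (13).

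Take $\rho$ so small that, for $\|z\|\le\rho$:

- the equivalence (13) holds for every term;
- $y\in\operatorname{cone}(B-x^*)$ implies $x^*+y\in B$;
- $g_i(x^*)+\sum_jw_{ij}\le0$ for all $i\in I\setminus(A\cup\{0\})$.

If $z$ is feasible in (7), then $x^*+y$ is feasible in the limit program at $u$, with objective value at most $\upsilon_{\rm P}+\alpha_0(z)$. Hence $\Delta_\rho(u)\le\Delta(u)$.

For the reverse inequality, let $x^u\in R^\perp$ solve the limit program at $u\ge0$. Since $g_0(x^u)\le\upsilon_{\rm P}$, these points lie in one compact set of the form (4) for small $u$. By lower semicontinuity, their cluster points as $u\to0$ lie in $S$. So we can write

$$x^u=x'+y,\qquad x'\in S,\qquad y\to0\ \text{ as }u\to0.$$

Put $w_{ij}=h_{ij}(a_j^Ty)$ and $S_j=\{a_j^Tx\mid x\in S\}$.

If $S_j$ is a single point, then $a_j^T(x^*+y)=a_j^Tx^u$. Otherwise $a_j^Tx^*$ is interior to $S_j$, because $x^*\in\operatorname{ri}S$, and so $a_j^T(x^*+y)\in S_j$ for small $u$. In both cases $a_j^T(x^*+y)$ lies in $B_j$ and in every $\operatorname{dom}g_{ij}$. Thus $x^*+y\in B$. Also $w\to0$, since a proper convex lsc function of one variable is continuous relative to its domain.

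Fix $i\in A\cup\{0\}$. The convex function $g_i$ attains its maximum over $S$ at $x^*\in\operatorname{ri}S$, so it is constant on $S$. As observed in [19, Sec. 2], its convex summands must then be affine there. Thus each $g_{ij}$ is affine on $S_j$. We claim that

$$w_{ij}\le g_{ij}(a_j^Tx^u)-g_{ij}(a_j^Tx').$$

If $S_j$ is a point, equality holds. Otherwise $w_{ij}$ is $a_j^Ty$ times the slope of $g_{ij}$ on $S_j$, and that slope is a subgradient of $g_{ij}$ at $a_j^Tx'$.

Summing over $j$ gives $\alpha_i(z)\le g_i(x^u)-g_i(x')$. The right side is at most $u_i$ for $i\in A$, and it equals $-\Delta(u)$ for $i=0$. Since $z\to0$, (13) shows that $z$ is feasible in (7) for small $u$. Hence $\Delta_\rho(u)\ge\Delta(u)$. ∎

## 5 Power-Like and Analytic Terms

We continue to assume that $\upsilon_{\rm P}$ is finite. For $M\ge0$, let

$$\upsilon_{\rm D}(M)=\sup\{q(\mu)\mid\mu\ge0,\ \mathbf 1^T\mu\le M\}.$$

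The support function of this set of multipliers is the finite function $u\mapsto M\max_iu_i^+$. By Fenchel's duality theorem [15, Thm. 31.1], the supremum is attained and equals $\inf_u\{\bar p(u)+M\max_iu_i^+\}$. Since $\bar p$ is nonincreasing,

$$\upsilon_{\rm P}-\upsilon_{\rm D}(M)=\sup_{s\ge0}\{\Delta(s\mathbf 1)-Ms\}. \tag{14}$$

By (14) and the concavity of $\Delta$, (D) has an optimal solution if and only if $\Delta(s\mathbf 1)=O(s)$ as $s\downarrow0$. By Thm. 2 and (5), this holds if and only if $\Phi(s\mathbf 1)\in\{0,s\}$ for all small $s$. The next result describes the remaining case for bends that behave like powers.

**Theorem 3** *Assume (1), that $\upsilon_{\rm P}$ is finite, and that (D) has no optimal solution. Assume also that each bend satisfies $\varphi_\ell(s)\sim\gamma_\ell s^{1/\kappa_\ell}$ as $s\downarrow0$, with $\gamma_\ell>0$ and rational $\kappa_\ell>1$. Then there are $\gamma>0$ and $\nu=\kappa_{b_1}\cdots\kappa_{b_L}>1$, with $b_1,\dots,b_L$ as in Thm. 2(b), such that*

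$$\upsilon_{\rm P}-p(s\mathbf 1)\sim\gamma s^{1/\nu}\qquad\text{as }s\downarrow0,$$

$$\upsilon_{\rm P}-\upsilon_{\rm D}(M)\sim(\nu-1)\Big(\frac\gamma\nu\Big)^{\nu/(\nu-1)}M^{-1/(\nu-1)}\qquad\text{as }M\to\infty.$$

*In particular, the least norm of a multiplier $\mu\geq0$ with $q(\mu)\ge\upsilon_{\rm P}-\epsilon$ has exact order $\epsilon^{1-\nu}$ as $\epsilon\downarrow0$.*

*The assumption on the bends holds if every $f_{ij}$ has an open domain and is real analytic on it. In that case $\nu$ is a product of at most $\min\{m,n\}$ even integers.*

**Proof.** The ratio $\Delta(s\mathbf 1)/s$ is nonincreasing in $s$ and unbounded, so it tends to $\infty$ as $s\downarrow0$. Each of the finitely many compositions in (6) has exact order $s^{1/\nu}$, where $\nu$ is the product of its $\kappa_\ell$. By Thm. 2, the distance from $\ln\Delta(s\mathbf 1)/\ln s$ to the finite set of these exponents $1/\nu$ tends to zero. This ratio of logarithms is continuous for small $s>0$, so it converges to one exponent $1/\nu$. Only compositions with that exponent can then occur for small $s$. Hence $\Delta(s\mathbf 1)\asymp s^{1/\nu}$, and $\nu>1$.

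To see that $\Delta(s\mathbf 1)/s^{1/\nu}$ converges, fix $\lambda\in(0,1)$. Since $\lambda<\lambda^{1/\kappa_\ell}$, all small $t\ge0$ satisfy

$$\lambda\varphi_\ell(t)\le\gamma_\ell(\lambda t)^{1/\kappa_\ell},\qquad\lambda\gamma_\ell t^{1/\kappa_\ell}\le\varphi_\ell(\lambda t).$$

Let $V(s)$ be the value of (7) with $u=s\mathbf 1$ and with each $\varphi_\ell(t)$ replaced by $\gamma_\ell t^{1/\kappa_\ell}$. If $\rho$ is small enough, multiplication by $\lambda$ maps the feasible set of each of these two programs into that of the other. By Lemma 2,

$$\lambda\Delta(s\mathbf 1)\le V(s)\le\lambda^{-1}\Delta(s\mathbf 1)\quad\text{for small }s.$$

The function $V(s)/s^{1/\nu}$ is semialgebraic by the Tarski–Seidenberg theorem, and it is bounded near $0$. A semialgebraic function of one variable is monotone on some interval $(0,\bar s)$ [7, Chaps. 2 and 3], so this function has a limit. Thus the upper and lower limits of $\Delta(s\mathbf 1)/s^{1/\nu}$ differ by a factor of at most $\lambda^{-2}$. Letting $\lambda\uparrow1$ gives the first formula.

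Let $0<\gamma'<\gamma<\gamma''$. We have $\Delta(s\mathbf 1)\ge\gamma's^{1/\nu}$ for small $s$. By concavity, there is a $C$ with $\Delta(s\mathbf 1)\le\gamma''s^{1/\nu}+Cs$ for all $s\ge0$. The second formula now follows from (14) and the identity

$$\max_{s\ge0}\{\gamma s^{1/\nu}-Ms\}=(\nu-1)(\gamma/\nu)^{\nu/(\nu-1)}M^{-1/(\nu-1)},$$

whose maximizer tends to $0$ as $M\to\infty$. Inverting the second formula gives the order of the least multiplier.

Finally, each $g_{ij}$ is either $f_{ij}$ or affine. In the analytic case, $h_{ij}$ is therefore analytic near $0$, so there are no vertical bends. At a tangent bend, the first nonzero Taylor term of $h_{ij}(\xi)-h_{ij}'(0)\xi$ has a positive coefficient and even degree, by convexity. This degree is $\kappa_\ell$, and Thm. 2(b) gives $L\le\min\{m,n\}$. ∎

**Note 4:** The description of $\nu$ in the analytic case is sharp. For even integers $\kappa_1,\dots,\kappa_L\ge2$, consider

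$$\inf\ -x_L\quad\text{s.t.}\quad x_1^{\kappa_1}\le0,\qquad x_i^{\kappa_i}-x_{i-1}\le0,\quad i=2,\dots,L.$$

This is a variant of a standard example; see [5, Example 3.1]. It has $m=n=L$. Solving the relaxed constraints in order gives $\Delta(s\mathbf 1)\sim s^{1/(\kappa_1\cdots\kappa_L)}$.

**Note 5:** For convex quadratically constrained programs, and for geometric programs written as sums of exponentials, every nonaffine term has a positive second derivative. Hence every $\kappa_\ell$ equals $2$. Such a program with finite value either has an optimal multiplier or satisfies Thm. 3 with $\nu=2^L$ for some $1\le L\le\min\{m,n\}$. In the quadratic case, powers of $2$ are familiar from the error bound of Wang and Pang [20]. Here they give the actual asymptotic behavior of each individual program.
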